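# Bribery Is NP-Hard for the Quota Method and Frege's Method, Even in a Single District

Claude

*Autonomous unpublished manuscript*

## Abstract

Bredereck et al. showed that optimal bribery in a single-district party-list election takes polynomial time under all divisor sequence methods and the largest-remainder method. They left the Balinski–Young quota method and Frege's apportionment method for future work. We show that, for both methods, all four of their single-district bribery problems are NP-complete, even with unary vote counts and no electoral threshold. Keeping a party out of parliament is also NP-hard for every divisor sequence method in their sense, once that method is capped at the quota.

We then nearly determine how well optimal campaigns can be approximated under the quota method without a threshold. With $n$ voters, the cost of giving a party at least, or at most, a given number of seats can be approximated within $O(\log n)$ in polynomial time. For every $\varepsilon>0$, a ratio of $(\log n)^{1-\varepsilon}$ is impossible unless NP has quasi-polynomial-time algorithms.

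## 1 Introduction

An apportionment method turns the vote counts of parties into seats. How many voters would have to change their minds for a given party to gain or lose a seat? This number tells a campaign manager what a seat costs, and it tells an auditor how safe an announced result is. Computing it is a particularly plain bribery problem: the election is one vector of vote counts, and all votes have the same price.

Bredereck et al. [7] solved this problem in polynomial time for divisor sequence methods, the largest-remainder method, and first-past-the-post. All their hardness results need several districts or ranked ballots. As subjects for future work, they name the quota method of Balinski and Young [1] and Frege's apportionment method [13].

Both are simple rules that hand out one seat at a time. The quota method is D'Hondt with one extra condition: no party may ever exceed its proportional share, rounded up. One might therefore expect the known algorithms to carry over. We show that they do not, unless $\mathrm P=\mathrm{NP}$.

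**Related Work.** The complexity of bribery was first studied by Faliszewski et al. [11]. Our problems are those of Bredereck et al. [7], which is the closest earlier work. Barr et al. [3, 4] consider bribery and control on behalf of coalitions of parties, and Faliszewski et al. [12] consider approval-based multiwinner rules. We know of no earlier hardness result for unit-price bribery with unary vote counts under an established apportionment method, when there is one district and each ballot names one party.

Still [15] and Balinski and Young [2] characterized the house-monotone methods that satisfy quota, and Cembrano et al. [8] gave a polyhedral description. We view apportionment as scheduling, a connection made, e.g., by Bautista et al. [6]. Encoding constraints by products of primes is a classical technique [16], also used for periodic scheduling [5]. Hardness results for periodic tasks, such as [5, 10], rely on exponentially long schedules. In our setting the schedule is short and easy to compute, and the difficulty lies in choosing how to perturb it.

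**Our Contribution.** All our results concern a single district without a threshold.

- For the quota method and Frege's method, constructive and destructive bribery and their winner variants are NP-complete (Theorem 1). Denying a party its first seat is already hard, although winning it a first seat is in P (Proposition 1).
- Destructive bribery is NP-hard for every quota-capped divisor sequence method (Theorem 2). Without the cap, it is in P [7].
- Except possibly for destructive bribery under Frege's method, these problems have no constant-factor approximation unless $\mathrm P=\mathrm{NP}$. They have no $(\log n)^{1-\varepsilon}$-approximation unless NP has quasi-polynomial-time algorithms (Theorem 3).
- For constructive and destructive bribery under the quota method, an $O(\log n)$-approximation nearly matches this bound (Theorem 4).

## 2 Preliminaries

Let $[t]=\{1,\dots,t\}$, $[t]_0=[t]\cup\{0\}$, and $x^+=\max\{x,0\}$. For a statement $X$, the value $[X]$ is $1$ if $X$ holds and $0$ otherwise.

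### 2.1 Useful Computational Problems

We reduce from the following problem.

> **$r$-Hitting-Set**
>
> **Given:** A set $U$, a nonempty family $\mathcal S$ of distinct $r$-element subsets of $U$, and an integer $K\in[|U|]$.
>
> **Question:** Is there a set of at most $K$ elements that meets every member of $\mathcal S$?

We write $\mathrm{hs}(\mathcal S)$ for the minimum size of a hitting set. For $r=2$, this is the NP-complete Vertex-Cover problem [14]. We use two further known results.

**Fact 1** (Dinur et al. [9])**.** *For all constants $r\ge3$ and $1\le\gamma<r-1$, it is NP-hard to distinguish instances of $r$-Hitting-Set with $\mathrm{hs}(\mathcal S)\le K$ from those with $\mathrm{hs}(\mathcal S)>\gamma K$.*

**Fact 2** (Wolsey [17])**.** *Let $F$ be a monotone, submodular, integer-valued function on the subsets of a positively weighted set $E$, with $F(\emptyset)=0$ and $F(\{e\})\le D$ for all $e\in E$, where $D\ge1$. With polynomially many evaluations of $F$, the greedy algorithm finds a set $X$ with $F(X)=F(E)$ whose weight is at most $1+\ln D$ times the minimum.*

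### 2.2 Apportionment Procedures

There are $m\ge2$ parties $P_1,\dots,P_m$, $n$ voters, and $\kappa$ seats. As in [7], $n$ is encoded in unary and exceeds both $m$ and $\kappa$. A *vote distribution* is a vector $v$ of $m$ nonnegative integers with sum $n$.

Our methods award one seat in each *step* $t=1,\dots,\kappa$. Let $s_i$ be the number of seats that $P_i$ holds before step $t$. Ties are broken by an arbitrary fixed order of the parties.

**Quota method.** Party $P_i$ is *eligible* in step $t$ if $s_i<tv_i/n$. The seat goes to the eligible party with the largest value $v_i/(s_i+1)$. This method *satisfies quota*: each party ends up with $\lfloor\kappa v_i/n\rfloor$ or $\lceil\kappa v_i/n\rceil$ seats [1].

**Frege's method.** The seat goes to the party with the largest value $tv_i/n-s_i$ [13].

**Quota-capped divisor sequence methods.** Following [7], a divisor sequence $1\le d_1<d_2<\cdots$ must be polynomially bounded and polynomial-time computable. The seat goes to the *admissible* party with the largest value $v_i/d_{s_i+1}$. We cover two versions. In the first, all eligible parties are admissible. In the second [2, 15], a party is admissible if, after it receives the seat, the process can be continued so that quota holds at every house size.

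We call the pair $(i,j)$ the *claim* of $P_i$ to its $j$-th seat. The claim is *served* when that seat is awarded. Under Frege's method, its *score* in step $t$ is $tv_i/n-(j-1)$. Under the quota method, it is *released* in every step $t$ with $j-1<tv_i/n$. A released claim that has not been served is *pending*. The quota method always serves the pending claim with the highest *priority* $v_i/j$.

**Example 1.** Let $v=(30,20,4,3,3)$ and $\kappa=7$. The quota method awards the seats to $P_1,P_2,P_1,P_2,P_1,P_3,P_1$. Party $P_3$ wins step 6 because neither $P_1$ nor $P_2$ is eligible then.

Now move one vote from $P_5$ to $P_1$. The fourth claim of $P_1$ is released one step earlier, and the seats go to $P_1,P_2,P_1,P_1,P_2,P_1,P_2$. Thus an extra vote for $P_1$ moves a seat from $P_3$ to $P_2$. Our reduction is built on this effect.

### 2.3 Apportionment Bribery Problems

Given an initial vote distribution $p$, a *campaign* is a vote distribution $v$. Its *cost* is the number $\frac12\|v-p\|_1$ of votes that must be changed. Bredereck et al. [7] define the following problem for a method $\mathcal R$.

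> **$\mathcal R$-Apportionment-Bribery ($\mathcal R$-AB)**
>
> **Given:** A vote distribution $p$, a seat count $\kappa$, a party $P^*$, a number $\ell\in[\kappa]$, and a budget $K$.
>
> **Question:** Does some campaign of cost at most $K$ give $P^*$ at least $\ell$ seats?

They also define three variants, which differ in the goal:

- In $\mathcal R$-DAB (destructive), $P^*$ must get at most $\ell\in[\kappa]_0$ seats.
- In $\mathcal R$-AWB (winner), $P^*$ must get more seats than every other party.
- In $\mathcal R$-DAWB (destructive winner), some party must get more seats than $P^*$.

We write $\mathrm{OPT}$ for the minimum cost of a successful campaign. The definitions in [7] also include an electoral threshold. We set it to zero throughout, which strengthens our hardness results and restricts our algorithms.

## 3 Optimal Campaigns

### 3.1 Winning a First Seat

We begin with a tractable case.

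**Proposition 1.** *For $\ell=1$, Quota-AB and Frege-AB are in P.*

*Proof.* Let $P^*=P_1$. A party without votes gets no seat, so consider a campaign $v$ with $v_1>0$.

Say that a claim of another party *beats* $(1,1)$ in step $t$ if it is released and has higher priority (quota method), or has a higher score (Frege's method), taking tie-breaking into account. A claim that beats $(1,1)$ once does so in all later steps. For Frege's method, this holds because its party must have at least $v_1$ votes.

Let $R_i(t)$ count the claims of $P_i$ that beat $(1,1)$ in step $t$. If $P_1$ has no seat after $t$ steps, then $\sum_{i\ge2}R_i(t)\ge t$. If $P_1$ gets its first seat in step $t$, this sum is at most $t-1$. Hence $P_1$ gets a seat if and only if $\sum_{i\ge2}R_i(t)<t$ for some $t\in[\kappa]$.

We try all values of $v_1$ and $t$. Then $R_i(t)$ depends only on $v_i$. A dynamic program over the parties, which records the partial sums of $v_i$ and of $R_i(t)$, minimizes $\|v-p\|_1$ subject to the inequality. ∎

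To win a first seat, one inequality has to hold. To deny it, $\kappa$ inequalities have to fail simultaneously. We now use these inequalities to encode a hitting set instance.

### 3.2 Encoding Hitting Sets in Vote Counts

Let $(U,\mathcal S)$ come from an instance of $r$-Hitting-Set with $r\ge2$. By adding unused elements, we may assume that $L=|U|\ge2r$. We call the members of $U\cup\mathcal S$ *objects*, and we let $w=|U|+|\mathcal S|$ and $c=w-r$.

*Primes.* By Chebyshev's bounds, some interval $(Q,2Q]$ with $7\le Q=O(L^2r^2)$ contains at least $Lr$ primes. One of its $r$ equal subintervals contains at least $L$ primes, and their ratios are at most $1+1/r$. Assign a distinct such prime $b_u$ to each $u\in U$, and let
$$b_S=\prod_{u\in S}b_u\quad(S\in\mathcal S),\qquad g=\max_{u\in U}b_u^r.$$
Since $2(1+1/r)^r<7$, every product of $r+1$ of these primes exceeds $2g$. This gives the first of the following properties, and $b_S\le g$ gives the second.

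- **(P1)** Each $h\in[2g-1]$ is divisible by at most $r$ of the primes $b_u$, and hence by at most one $b_S$.
- **(P2)** Each $b_S$ has a multiple $h$ with $g\le h<2g$.

*Large parties.* Let $T=100gw$ and $\theta=1/(12g)$. A *round* is a block of $T$ steps. Each *large* party has a *rate* $x_i$, which is roughly the number of seats it gets per round.

| Large parties | Rate |
|---|---|
| a party $P_o$ for each object $o$ | $1+1/b_o$ |
| a party $\bar P_o$ for each object $o$ | $2-1/b_o$ |
| $c$ drain parties | $2-1/g$ |
| $f=T-3w-2c-6$ filler parties | $1$ |
| the runner-up $B$ | $3-1/(2g)$ |
| the leader $A$ | $6g/(2g+\theta)$ for the quota method; $(6g-1)/(2g-\theta)$ for Frege's method |

In both cases, $3-1/(2g)<x_A<3$. There are fewer than $T$ large parties, their rates sum to at most $T-1/g$, and $f\ge T-6w$. We call $P_u$, for $u\in U$, an *element party*.

*Seats.* Each large party has a *target* $\alpha_i$. We set $\alpha_A=6g$. For the others, $\alpha_i=\lfloor2gx_i\rfloor$ under the quota method and $\alpha_i=\lceil2gx_i\rceil$ under Frege's method. Thus $\alpha_B=6g-1$, and all remaining targets are at most $4g$.

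Let $\kappa=\sum_i\alpha_i$. The targets of $P_o$ and $\bar P_o$ sum to within one of $6g$. So $\kappa$ is within $w$ of $2gT-2c-1$, and
$$2gT-3w\le\kappa<2gT.$$

*Votes.* The construction has three integer parameters: $\lambda\ge4g$, $\omega\in[L]_0$, and, for Frege's method, $\zeta\in\{1,L+1\}$. Let $M$ be the least power of two with $M\ge100\lambda TL$, and let $n=TM$. For each large party, let
$$q_i=\begin{cases}\lfloor Mx_i\rfloor-\omega&\text{for element parties,}\\ \lfloor Mx_i\rfloor-3L&\text{otherwise.}\end{cases}$$
Then $Y=n-\sum_iq_i\ge M/g$. Each large party gets $p_i=y+q_i$ votes, where $y$ and the *small* parties are as follows.

- For the quota method, $y=0$, and a small party $Z$ gets $\lfloor M/\lambda\rfloor$ votes.
- For Frege's method, $y=\lfloor Y/(m'+\zeta)\rfloor$, where $m'$ is the number of large parties. There are $\zeta$ small parties with $y$ votes each, one of which we call $Z$. Note that $y\ge M/(2gT)-1$.

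Every remaining vote goes to a small party of its own. Under both methods, $Z$ has more than $2L+1$ votes. If $\lambda=g^{O(1)}$, then $n=L^{O(r)}$, and the election can be built in time polynomial in $n$.

*Main idea.* The large parties have pending claims almost all the time. They can run out only in the last step of a round $h\ge g$ that is a multiple of some $b_S$. A small party then takes a seat, which $A$ lacks in the end. A slight gain for $P_u$ releases one of its claims a step earlier at every multiple of $b_u$. This closes the gaps of all sets that contain $u$.

To make this precise, consider a campaign $v$ of cost at most $L$. Let $y'=0$ for the quota method, and let $y'$ be the largest vote count of a small party in $v$ for Frege's method. An element $u$ is *selected* if
$$(v_u-p_u)+(y-y')>\omega,\tag{1}$$
where $p_u$ and $v_u$ are the vote counts of $P_u$.

**Lemma 1.** *Consider a campaign of cost at most $L$, under either method.*

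1. *If the selected elements form a hitting set, every large party gets its target, and no small party gets a seat.*
2. *Otherwise, $A$ gets $6g-1$ seats, every other large party gets its target, and a small party with the most votes gets one seat.*

*Proof.* For each large party, let $\tilde x_i=(v_i-y')/M$. Since $|v_i-p_i|\le L$ and $|y'-y|\le L$, we have $|\tilde x_i-x_i|\le6L/M$.

Moreover, $\tilde x_i>x_i$ for the element parties of selected elements, and $\tilde x_i<x_i$ for all other large parties. For element parties, this follows from (1), because $Mx_i$ is not an integer. For the others, it follows from the offset $3L$.

Under Frege's method, call a claim *released* in step $t$ if its score exceeds $ty'/n$. Then, under both methods, a claim $(i,j)$ of a large party is released in step $t$ exactly if $t/T>(j-1)/\tilde x_i$.

We call $(j-1)/\tilde x_i$ the *actual release time* of the claim and $j/\tilde x_i$ its *actual deadline*. Replacing $\tilde x_i$ by $x_i$ gives the *nominal* times. We note that $\theta T>8w$ and make three observations.

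- **(a)** A nominal time of at most $4g$ differs from the actual time by at most $48gL/M<1/T$. If a nominal time exceeds $4g$, the actual time exceeds $3g$.
- **(b)** Every rate other than $x_A$ is less than $3$ and has denominator at most $2g$. So each nominal time of such a party is an integer or has distance at least $2\theta$ from every integer. For $h\in[2g-1]$, we have $3h-1+1/(2g)<hx_A<3h$, so no nominal time of $A$ lies in $[h-2\theta,h]$.
- **(c)** Let $h\in[2g-1]$. An actual release time is less than $h$ if the nominal one is less than $h$, or if the nominal one equals $h$ and the claim belongs to the element party of a selected element. In all other cases, it is greater than $h$. This follows from (a), (b), and the signs of $\tilde x_i-x_i$.

Let $H$ consist of the $\kappa$ claims $(i,j)$ of large parties with $j\le\alpha_i$, and let $a=(A,6g)$. As all rates are at least $1$, the set $H$ contains every claim of a large party with nominal release time at most $2g-1$.

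**Claim 1.** *No claim of $H$ is released later than $a$. Whenever a claim of $H$ is pending, the method serves a pending claim of $H$, and it chooses $a$ only if no other claim of $H$ is pending.*

*Proof of Claim 1.* First consider the quota method. The nominal deadline of $a$ is $2g+\theta$. Those of the other claims in $H$ are at most $2g$. By (b), those of the remaining claims of large parties are at least $2g+2\theta$. (For $A$, note that consecutive deadlines are more than $1/3$ apart.)

By (a), the actual deadlines of these three groups are in the same order. The priority of a claim is $M$ divided by its actual deadline. Small parties have at most $M/(3g)$ votes, so their claims also have lower priority than $a$. This proves the second statement.

Since $A$ has the largest rate, the nominal release time of $a$ exceeds all others in $H$ by at least $\theta$. With (a), this proves the first statement.

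Now consider Frege's method. The nominal release time of $a$ is $2g-\theta$, and those of the other claims in $H$ are at most $2g-2\theta$. This proves the first statement.

The remaining claims of large parties have nominal release time at least $2g$. By (a) and $\kappa\le2gT-1$, they are never released. Claims of small parties are never released either. So if a claim of $H$ is pending, the highest score belongs to such a claim.

It remains to compare $a$ with a claim $(i,j)\in H$ of another party. Let $\eta=t/T<2g$. Since $2gx_i-(j-1)\ge1/(2g)$, we have
$$\eta x_i-(j-1)\ge\frac1{2g}-(2g-\eta)x_i,$$
whereas
$$\eta x_A-(6g-1)=\theta x_A-(2g-\eta)x_A<\frac1{4g}-(2g-\eta)x_i.$$
Up to the common term $ty'/n$, each of the two scores differs from its left-hand side by at most $12gL/M<1/(8g)$. So $a$ has the lower score. ∎

Let $R(t)$ be the number of claims of $H$ that are released in step $t$, including those already served.

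**Claim 2.** *For all $t\in[\kappa]$, we have $R(t)\ge t-1$. Equality holds exactly if $t=hT$, where $g\le h<2g$ and $h$ is divisible by $b_S$ for a set $S$ without a selected element.*

*Proof of Claim 2.* Let $N(h)=\sum_i\lceil hx_i\rceil$ be the number of claims of large parties with nominal release time less than $h$. For $h\in[2g-1]$, the contributions are:

- $3h+1-[b_o\mid h]$ from each pair $P_o,\bar P_o$;
- $2h-[h\ge g]$ from each drain party;
- $h$ from each filler;
- $3h$ from each of $A$ and $B$.

Hence
$$N(h)=hT+w-|\{o:b_o\mid h\}|-(w-r)[h\ge g].$$
By (P1), $N(h)\ge hT-1$, with equality exactly if $h\ge g$ and some $b_S$ divides $h$. Also, $N(0)=0$.

Write $t=hT-e$ with $h\in[2g]$ and $0\le e<T$.

*Case 1: $e>6w$.* By (a), all claims with nominal release time at most $h-1$ are released. Among them are $f$ claims of fillers with nominal release time exactly $h-1$. Thus $R(t)\ge N(h-1)+f\ge hT-6w-1\ge t$.

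*Case 2: $1\le e\le6w$.* Then $t\ge(h-\theta)T+1$, so all claims with nominal release time at most $h-\theta$ are released. If $h=2g$, these include all of $H$, and $R(t)=\kappa\ge t$. Otherwise, (b) gives $R(t)\ge N(h)\ge hT-1\ge t$.

*Case 3: $e=0$.* Then $h<2g$, and (c) gives
$$R(hT)=N(h)+|\{u\text{ selected}:b_u\mid h\}|.$$
If $b_S$ divides $h$, then by (P1) the elements with $b_u\mid h$ are exactly those of $S$. The claim follows. ∎

Call a step *idle* if no claim of $H$ is pending. By Claim 1, the first idle step $t$, if there is one, satisfies $R(t)=t-1$. If the selected elements form a hitting set, Claim 2 rules this out. All $\kappa$ claims of $H$ are then served, which proves the first part of the lemma.

Otherwise, (P2) and Claim 2 give a step $t\le\kappa$ with $R(t)<t$, so some step is idle. The first idle step has the form $hT$ with $h<2g$. By (c), every unserved claim of a large party then has actual release time greater than $h$. Under the quota method, no large party is eligible. Under Frege's method, each such claim has a score below $hTy'/n$. No small party has a seat yet, so in both cases the seat goes to a small party with the most votes.

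A second idle step $t$ would satisfy $R(t)=t-2$, contradicting Claim 2. So exactly $\kappa-1$ claims of $H$ are served. By Claim 1, the unserved one is $a$. ∎

### 3.3 Hardness Results

For seven of the eight problems, the construction preserves the optimum exactly.

**Lemma 2.** *Consider AB, AWB, or DAWB under either method, or Quota-DAB. From $(U,\mathcal S)$, one can construct in time $L^{O(r)}$ an instance with $L^{O(r)}$ voters and $\mathrm{OPT}=\mathrm{hs}(\mathcal S)$.*

*Proof.* Take $\lambda=4g$, $\omega=0$, and $\zeta=L+1$. Choose the goal as follows:

- $P^*=A$ and $\ell=6g$ for AB;
- $P^*=A$ for AWB;
- $P^*=B$ for DAWB;
- $P^*=Z$ and $\ell=0$ for Quota-DAB.

Consider a campaign of cost at most $L$. Under the quota method, $Z$ remains the unique largest small party. So by Lemma 1, in every case the campaign succeeds exactly if the selected elements form a hitting set.

We have $y'\ge y$. For Frege's method, this holds because one of the $L+1$ small parties with $y$ votes loses none. By (1), the party of each selected element therefore gains a vote. Hence a successful campaign of cost at most $L$ costs at least $\mathrm{hs}(\mathcal S)$.

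Conversely, for each $u$ in a minimum hitting set, move one vote from a filler to $P_u$. This selects the hitting set at cost $\mathrm{hs}(\mathcal S)\le L$. ∎

**Theorem 1.** *Let $\mathcal R$ be the quota method or Frege's method. Then $\mathcal R$-AB, $\mathcal R$-DAB, $\mathcal R$-AWB, and $\mathcal R$-DAWB are NP-complete, even with unary vote counts and no threshold, and regardless of the tie-breaking order. For $\mathcal R$-DAB, this holds even for $\ell=0$.*

*Proof.* Both methods run in polynomial time, so the problems are in NP. Lemma 2 with $r=2$ gives hardness for all of them except Frege-DAB.

For Frege-DAB, let $(U,\mathcal S,K)$ be an instance of $2$-Hitting-Set. Take $\lambda=4g$, $\omega=K$, $\zeta=1$, $P^*=Z$, $\ell=0$, and budget $K$. Within this budget, $Z$ remains the unique largest small party. By Lemma 1, it gets no seat exactly if the selected elements form a hitting set.

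Since $y-y'\le K$, condition (1) again forces the party of each selected element to gain a vote. So at most $K$ elements are selected.

Conversely, pad a hitting set of size at most $K$ to size exactly $K$, and move one vote from $Z$ to each of its element parties. Then $y-y'=K$, and all these elements are selected. ∎

The destructive result does not depend on D'Hondt's divisors.

**Theorem 2.** *For both versions of every quota-capped divisor sequence method $\mathcal R$, the problem $\mathcal R$-DAB is NP-hard, even for $\ell=0$. The conclusion of Lemma 2 holds for it as well.*

*Proof.* We first show that the party whose pending claim $(i,j)$ has the highest priority $v_i/j$ is always admissible. For the first version, this is clear.

For the second version, take a continuation that satisfies quota. Suppose it serves another claim $(i',j')$ now and serves $(i,j)$ in a later step $t'$. Then
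$$t'\le\lceil jn/v_i\rceil\le\lceil j'n/v_{i'}\rceil.$$
So $P_{i'}$ does not need its $j'$-th seat before step $t'$, while $P_i$ is already eligible. Swapping the two seats preserves quota.

Now use the construction for the quota method with $\omega=0$, $P^*=Z$, and an integer $\lambda\ge\max\{4g,4d_{6g}\}$ that is polynomial in $g$. Consider a campaign of cost at most $L$.

An eligible large party has fewer than $6g$ seats and more than $M/2$ votes, so its quotient $v_i/d_{s_i+1}$ exceeds $M/(2d_{6g})$. Every small party has a quotient below $2M/\lambda\le M/(2d_{6g})$.

Also, a released claim of a large party has actual deadline below $3g$, and hence higher priority than all claims of small parties. So whenever a large party is eligible, some large party is admissible, and a large party gets the seat.

If the selected elements form a hitting set, then $R(t)\ge t$ for all $t$ by Claim 2. A large party is then eligible in every step, and $Z$ gets no seat.

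Otherwise, Claim 2 and (c) give a step $t$ in which only $t-1$ claims of large parties are released. So some seat goes to a small party. In the first such step, no large party is eligible, and $Z$ has both the highest priority and the highest quotient. Hence $Z$ gets that seat.

The equality $\mathrm{OPT}=\mathrm{hs}(\mathcal S)$ now follows as in Lemma 2. ∎

## 4 Approximately Optimal Campaigns

### 4.1 Lower Bounds

**Theorem 3.** *Consider any of the problems in Lemma 2 or Theorem 2.*

1. *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\mathrm{OPT}$ within a constant factor.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}})$, no polynomial-time algorithm approximates $\mathrm{OPT}$ within $(\log n)^{1-\varepsilon}$, for any fixed $\varepsilon>0$.*

*Proof.* For constant $r$, Lemma 2 is a polynomial-time reduction. As $r$ is arbitrary, the first statement follows from Fact 1.

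For the second, we use the standard lexicographic product of set systems $(U,\mathcal S)$ and $(U',\mathcal S')$. Its ground set is $U\times U'$. Its sets are $\bigcup_{u\in S}(\{u\}\times S'_u)$, where $S\in\mathcal S$ and each $S'_u\in\mathcal S'$ is chosen independently.

A set $X$ hits all of them exactly if the elements $u$ for which $\{u':(u,u')\in X\}$ hits $\mathcal S'$ form a hitting set of $\mathcal S$. So both the set sizes and the hitting numbers multiply.

Assume $\varepsilon<1$, and fix $r_0\ge3$ with $\gamma=r_0^{1-\varepsilon/3}<r_0-1$. Take an instance from Fact 1 with set size $r_0$ and $L_0$ elements, where $L_0$ is large. Let $k$ be minimal with $r=r_0^k\ge(\log L_0)^{6/\varepsilon}$, and apply Lemma 2 to the $k$-fold product.

Since $k=O(\log\log L_0)$, the resulting election satisfies
$$\log n=O(rk\log L_0)\le r^{1+\varepsilon/3}.$$
In particular, it is built in quasi-polynomial time. Its optimum is either at most $K^k$ or greater than $\gamma^kK^k$, and $\gamma^k=r^{1-\varepsilon/3}\ge(\log n)^{1-\varepsilon}$. ∎

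### 4.2 A Nearly Matching Algorithm for the Quota Method

Let $P^*=P_1$, and call the other parties *rivals*. Let $k=\ell$ for AB and $k=\ell+1$ for DAB. The claim $a=(1,k)$ must be served in AB and must stay unserved in DAB.

Keeping $n$ fixed, we consider vectors $v\in[n]_0^m$ with $v_1>0$, whose sum need not be $n$. Claim $a$ is released exactly in the steps after
$$t_a=\lfloor(k-1)n/v_1\rfloor.$$

Let $u_i$ be the number of claims of $P_i$ that precede $a$ in priority. Thus $u_1=k-1$. For a rival, $u_i$ is $\lfloor kv_i/v_1\rfloor$ or $(\lceil kv_i/v_1\rceil-1)^+$, depending on tie-breaking. In this section, let
$$R_i(t)=\min\{u_i,\lceil tv_i/n\rceil\},\qquad R(t)=\sum_iR_i(t).$$
For $t'\le t$, we have
$$R_i(t)-R_i(t')=\bigl(R_i(t)-\lceil t'v_i/n\rceil\bigr)^+.\tag{2}$$

We call $v$ *certified* if $t_a<\kappa$ and the following holds.

- For AB, there is a *witness* $t\in(t_a,\kappa]$ with $R(t)-R(t')<t-t'$ for all $t'\in[t_a]_0$.
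- For DAB, there is a *witness* $t'\in[t_a]_0$ with $R(t)-R(t')\ge t-t'$ for all $t\in(t_a,\kappa]$.

The next lemma is the usual busy-period argument from scheduling.

**Lemma 3.** *A campaign with $v_1>0$ and $t_a<\kappa$ is successful if and only if it is certified.*

*Proof.* Call a step idle if no claim preceding $a$ is pending, and let $I(t)$ count the idle steps up to $t$. Exactly $t-1-I(t-1)$ such claims are served before step $t$. So $t-R(t)\le I(t-1)+1$, with equality exactly if step $t$ is idle. By induction,
$$I(t)=\max_{0\le t'\le t}\bigl(t'-R(t')\bigr).$$
Claim $a$ is served exactly if some step in $(t_a,\kappa]$ is idle. This means that
$$\max_{t_a<t\le\kappa}\bigl(t-R(t)\bigr)>\max_{0\le t'\le t_a}\bigl(t'-R(t')\bigr).$$
This inequality is the condition for AB, and its negation is the condition for DAB. ∎

As Example 1 shows, votes cannot be added or removed carelessly. Still, a wrong total can be repaired.

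**Lemma 4.** *Let $v$ be certified, and suppose that $e=|\sum_iv_i-n|<n/\kappa$. Then a successful campaign $v'$ with $\|v'-v\|_1=e$ can be found in polynomial time.*

*Proof.* We distinguish four cases and apply Lemma 3 to the result.

*Case 1: AB, and votes are missing.* Give them to $P_1$. Then $t_a$ and the numbers $u_i$ do not increase, so neither do the rivals' terms (2). For the witness $t$, the value $R_1(t)=k-1$ is unchanged, and $R_1(t')$ does not decrease. The vector stays certified.

*Case 2: AB, and there are too many votes.* Let $t$ be the witness, and fix $c_i=R_i(t)$. The inequality for $t'=0$ gives $\sum_ic_i<t$. Remove the excess one vote at a time, always from a rival with $v_i>0$ that minimizes $c_i/v_i$.

Fix $t'\le t_a$, and for the current vector let
$$W=\sum_i\bigl(c_i-\lceil t'v_i/n\rceil\bigr)^+.$$
By (2), $W$ is always at least $R(t)-R(t')$, and initially $W<t-t'$. If $W$ never increases, we are done.

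Suppose that removing a vote from $P_i$ increases $W$. Then $t'(v_i-1)/n\le c_i-1$, and so $t'v_i/n\le c_i$. By the choice of $i$, every rival $P_j$ satisfies $t'v_j/n\le c_j$ at that moment, and hence also at the end. Party $P_1$ satisfies this inequality because $t'\le t_a$. The final vector has sum $n$, so
$$W=\sum_jc_j-\sum_j\lceil t'v_j/n\rceil<t-t'.$$

*Case 3: DAB, and there are too many votes.* Remove them from $P_1$. If $P_1$ runs out of votes, remove the rest arbitrarily. If now $v_1=0$ or $t_a\ge\kappa$, then $a$ is never released.

Otherwise, $t_a$ and the numbers $u_i$ have not decreased, and neither have the rivals' terms (2). Also, $R_1(t)=k-1$ for all $t>t_a$, and $R_1(t')$ has not increased. The vector stays certified.

*Case 4: DAB, and votes are missing.* Let $t'$ be the witness. If some rival has $u_i\le\lceil t'v_i/n\rceil$, then its terms (2) are zero and cannot decrease. We give the missing votes to this rival.

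Otherwise, $R_i(t')=\lceil t'v_i/n\rceil$ for all parties, including $P_1$. Then $R(t')\ge t'(n-e)/n>t'-1$, so $R(t')\ge t'$. It follows that $R(t)\ge t$ for all $t\in(t_a,\kappa]$, which means that $0$ is a witness too. It remains one when we give the missing votes to any rival. ∎

**Theorem 4.** *For Quota-AB and Quota-DAB without a threshold, a successful campaign of cost at most $(21+40\ln\kappa)\cdot\mathrm{OPT}$ can be computed in polynomial time.*

*Proof.* We may assume that $\mathrm{OPT}\ge1$. Our algorithm makes guesses with polynomially many possible outcomes. It tries all of them, tests each resulting campaign, and returns the cheapest successful one. Let $\Lambda=1+2\ln\kappa$, and guess $K=\mathrm{OPT}$.

*Case 1: $K\ge n/(10\Lambda\kappa)$.* For AB, raise the vote count of $P_1$ to $\lceil\ell n/\kappa\rceil$. For DAB, lower it to $\lfloor\ell n/\kappa\rfloor$. This succeeds because the method satisfies quota.

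For the same reason, an optimal campaign has $v_1>(\ell-1)n/\kappa$ for AB and $v_1<(\ell+1)n/\kappa$ for DAB. So our cost is at most $K+n/\kappa+1\le(1+20\Lambda)K$.

*Case 2: $K<n/(10\Lambda\kappa)$.* Guess the value $v_1$ of an optimal campaign. If $v_1=0$ or $t_a\ge\kappa$, then the problem is DAB and every campaign with this $v_1$ succeeds. We take one of cost $|v_1-p_1|\le K$.

Otherwise, guess a witness of the optimal campaign. This leaves at most $\kappa$ inequalities, each of which bounds a sum of terms (2). An *option* of a rival $P_i$ is a value $v_i\in[n]_0$ with $|v_i-p_i|\le K$. Its weight is $|v_i-p_i|$.

We claim that, of any two options of the same rival, one is at least as good as the other in all inequalities. If $k=1$, then $t'=0$, and every term (2) is nondecreasing in $v_i$.

If $k\ge2$, then $t_a<\kappa$ gives $v_1/k>n/(2\kappa)$, while two options differ by at most $2K<n/(5\kappa)$. Passing from the smaller option to the larger one therefore increases each of $R_i(t)$ and $\lceil t'v_i/n\rceil$ by $0$ or $1$. One of these two increments is the same in all inequalities, since the witness is fixed. So the changes of the terms (2) are all nonnegative or all nonpositive, which proves the claim.

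Write the inequalities as non-strict inequalities between integers. For an inequality $C$, let $\delta_C\ge0$ be the amount by which $(v_1,p_2,\dots,p_m)$ violates it. Let $\beta_C(i,x)$ be the amount by which option $x$ of $P_i$ improves on $p_i$ in $C$, or $0$ if it does not improve. For a set $X$ of options of positive weight, let
$$F(X)=\sum_C\min\Bigl\{\delta_C,\ \sum_{i\ge2}\max_{(i,x)\in X}\beta_C(i,x)\Bigr\},$$
where an empty maximum is $0$.

This function is monotone and submodular, and its value on a single option is at most $\kappa^2$. The options used by the optimal campaign attain the maximum value $\sum_C\delta_C$ and have total weight at most $2K$. By Fact 2, we can find a set $X$ that attains this value and has weight at most $2\Lambda K$.

For each rival, keep the best among $p_i$ and its options in $X$, which exists by the claim. The resulting vector $v$ is certified, and $\|v-p\|_1\le3\Lambda K<n/\kappa$. Lemma 4 turns it into a successful campaign of cost at most $3\Lambda K$. ∎

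## 5 Conclusion and Future Work

Single-district bribery can be hard even when every ballot names one party and all votes cost the same. Table 1 compares our results with the known ones.

| | Divisor sequence, largest remainder [7] | Quota method | Frege's method |
|---|---|---|---|
| AB with $\ell=1$ | P | P | P |
| AB | P | NP-complete † ‡ | NP-complete † |
| DAB | P | NP-complete † ‡ | NP-complete |
| AWB, DAWB | P | NP-complete † | NP-complete † |

*Table 1: Complexity in one district without a threshold. The mark † means that the lower bounds of Theorem 3 apply, and ‡ that Theorem 4 gives a logarithmic approximation.*

We have no approximation algorithm for Frege's method or for the winner problems, and no lower bound on approximating Frege-DAB beyond NP-hardness. Theorem 4 also leaves positive thresholds open.

Our elections have many parties. This is unavoidable unless $\mathrm P=\mathrm{NP}$, since all campaigns can be enumerated in time $n^{O(m)}$. It would be interesting to know whether the problems are fixed-parameter tractable in $m$.

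## References

[1] M. Balinski and H. P. Young. The quota method of apportionment. *American Mathematical Monthly*, 82(7):701–730, 1975.

[2] M. Balinski and H. P. Young. Quotatone apportionment methods. *Mathematics of Operations Research*, 4(1):31–38, 1979.

[3] H. Barr, Y. Aumann, and S. Kraus. Bribery for coalitions in parliamentary elections. arXiv:2503.14707, 2025.

[4] H. Barr, E. Hartman, Y. Aumann, and S. Kraus. Coalition tactics: Bribery and control in parliamentary elections. arXiv:2601.07279, 2026.

[5] S. Baruah, L. Rosier, and R. Howell. Algorithms and complexity concerning the preemptive scheduling of periodic, real-time tasks on one processor. *Real-Time Systems*, 2(4):301–324, 1990.

[6] J. Bautista, R. Companys, and A. Corominas. A note on the relation between the product rate variation (PRV) problem and the apportionment problem. *Journal of the Operational Research Society*, 47(11):1410–1414, 1996.

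[7] R. Bredereck, P. Faliszewski, M. Furdyna, A. Kaczmarczyk, J. Kaczmarek, M. Lackner, C. Laußmann, J. Rothe, and T. Seeger. How to tamper with a parliament: Strategic campaigns in apportionment elections. *Journal of Computer and System Sciences*, 155:103700, 2026. arXiv:2601.15855.

[8] J. Cembrano, J. Correa, U. Schmidt-Kraepelin, A. Tsigonias-Dimitriadis, and V. Verdugo. New combinatorial insights for monotone apportionment. arXiv:2410.23869, 2024.

[9] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing*, 34(5):1129–1146, 2005.

[10] F. Eisenbrand and T. Rothvoß. Static-priority real-time scheduling: Response time computation is NP-hard. In *Proceedings of RTSS*, 2008.

[11] P. Faliszewski, E. Hemaspaandra, and L. Hemaspaandra. How hard is bribery in elections? *Journal of Artificial Intelligence Research*, 35:485–532, 2009.

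[12] P. Faliszewski, P. Skowron, and N. Talmon. Bribery as a measure of candidate success: Complexity results for approval-based multiwinner rules. In *Proceedings of AAMAS*, pages 6–14, 2017.

[13] P. Harrenstein, M.-L. Lackner, and M. Lackner. A mathematical analysis of an election system proposed by Gottlob Frege. *Erkenntnis*, 87:2609–2644, 2022.

[14] R. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.

[15] J. Still. A class of new methods for congressional apportionment. *SIAM Journal on Applied Mathematics*, 37(2):401–418, 1979.

[16] L. Stockmeyer and A. Meyer. Word problems requiring exponential time. In *Proceedings of STOC*, pages 1–9, 1973.

[17] L. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2(4):385–393, 1982.
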